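# Global Convergence of Networks of Networks at Finite Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TENON framework of Wu, He and Tong trains one neural network per domain and couples the networks through a graph penalty on their parameters. Its convergence theorem concerns infinite width and relies on linearization at the initial parameters. However, the penalty can carry the parameters far from their initial values and change the tangent kernel by a constant factor.

In this paper, we prove a convergence theorem for the nonlinear networks at finite width. It covers any fixed depth, smooth or ReLU activations, any domain graph, and independent or correlated Gaussian initializations. When the inputs are pairwise non-parallel, gradient descent converges linearly to an exact global minimizer. For smooth activations, the required width is only *polylogarithmic* in the inverse spectral gap of the graph. At width $m$, the predictions follow an explicit kernel recursion, uniformly in time, with error $\tilde O(m^{-1/2})$ for smooth activations and $\tilde O(m^{-1/6})$ for ReLU. The limit differs from the published formula, which we identify as the solution of a restricted problem. The theorem also applies to decentralized gradient descent.

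**KEYWORDS:** network of networks, neural tangent kernel, global convergence, decentralized learning

## 1 INTRODUCTION

When data come from several related domains, it is natural to give each domain its own model and to keep the models of similar domains close. Wu, He and Tong [20] formalize this idea in TENON. Its objective combines a label fit, a smoothness penalty on each domain's sample graph, and a smoothness penalty on the parameters over a graph of domains. Their main result [20, Theorem 4] states that gradient descent on infinitely wide networks converges to a closed form built from the neural tangent kernel (NTK) at initialization.

This result has three limitations. First, it gives no sufficient width and no approximation error. Second, it borrows the linearization theorem of [11], which was proved without a parameter penalty. With independently initialized networks, the penalty moves the parameters by a distance comparable to their norm. Third, its derivation projects the gradient of the penalty onto a subspace. We show that this changes the limit.

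To overcome these limitations, we linearize along a moving path, namely the path that the initial parameters would follow under the penalty alone. Every point of this path is a Gaussian network. The main difficulty is that, on a weakly connected graph, the path keeps moving for a long time and errors can accumulate. We show that the errors are weighted by the training residuals. For smooth activations, the sum of the residuals grows only polylogarithmically with the length of this phase. Our contributions are as follows.

- **Convergence:** We prove linear convergence to a global minimizer for deep networks of finite width, without a shared initialization. The width is polylogarithmic in the inverse spectral gap for smooth activations and polynomial for ReLU.
- **Prediction:** We determine the predictions at all times, including the limit, up to an explicit error. For initializations fixed by the penalty, the limit has a closed form.
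- **Limits of earlier descriptions:** We show that the formula of [20] is not the limit of gradient descent. We also show that our time-dependent kernel cannot be frozen at any time, and that some condition on the inputs is necessary.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the results, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Wide Neural Networks

Single wide networks train like their linearizations [1, 2, 10, 11, 14]. Plenk et al. [17] obtain a uniform $\tilde O(m^{-1/2})$ approximation under a penalty centered at the initialization, which keeps the kernel constant. Time-dependent kernels arise under weight decay [12] and under Langevin dynamics, for which Avidan et al. [3] derive a two-time kernel and an integral equation. Our kernel has the same form as theirs, with correlations generated by a graph.

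Our estimates for random networks adapt arguments from [1, 2, 6, 14]. The last phase of our convergence proof is a local Polyak–Łojasiewicz (PL) argument, as in [16]. Gupta et al. [8] bound the path length of gradient descent on a fixed quadratic logarithmically in its condition number. We need a bound of this kind for a moving nonconvex objective.

### 2.2 Learning over Graphs

Decentralized gradient descent (DGD) is gradient descent on a graph-penalized objective; see, e.g., [21]. Linear rates are known in the interpolation regime for linear models [15] or under an assumed PL inequality [18]. Guarantees for wide networks are available when a server synchronizes the models [7, 9].

The closest works besides [20] are [5] and [13]. Chaudhari et al. [5] linearize DGD at the initial parameters and solve the linear flow, without bounding the linearization error. Li et al. [13] prove convergence and risk bounds for two-layer convolutional networks with a shared initialization, under a signal–noise data model. That averaging shrinks independently initialized weights is observed in [4, 19]. To our knowledge, no earlier result gives global convergence or the limiting predictor for graph-coupled deep networks with independent initializations. We also know of none with a width polylogarithmic in the inverse gap.

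## 3 PROBLEM DEFINITIONS

There are $K$ nonempty domains and $n$ samples in total. Sample $i$ belongs to domain $k(i)$, has a unit input $x_i\in\mathbb R^{d_{in}}$, and has a label $y_i\in[-1,1]$. Let $\hat A$ be the block-diagonal matrix of the normalized Laplacians of the sample graphs, so that $0\preceq\hat A\preceq2I$.

The domain similarities are symmetric, with $d_{kl}\in[0,1]$ and $d_{kk}=1$. The degrees are $M_k=\sum_ld_{kl}$, and the domain Laplacian is $L=I-[d_{kl}/\sqrt{M_kM_l}]$. Let $\Pi$ be the orthogonal projection onto $\ker L$. Let $\nu$ be the minimum of $1$ and the positive eigenvalues of $L$. Matrices of size $K\times K$ act on the domain index, and $\|\cdot\|$ is the Euclidean or operator norm.

Domain $k$ has a network with parameters $\theta_k$. For $\theta=(W^1,\dots,W^D,a)$, the network has $D$ hidden layers of width $m$:

$$\alpha^0=\sqrt m\,x,\qquad h^\ell=\frac{W^\ell\alpha^{\ell-1}}{\sqrt m},\qquad \alpha^\ell=\phi(h^\ell),\qquad f(x;\theta)=\frac{a^T\alpha^D}{\sqrt m}.$$

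The activation is either ReLU, with $\phi'(0)=0$, or *smooth*, meaning that $\phi$ is not affine and that $\phi$ and $\phi'$ are Lipschitz.

Write $\Theta=(\theta_k)_k$ and $F(\Theta)=(f(x_i;\theta_{k(i)}))_i$. For $\lambda>0$, the TENON objective [20, Eq. (1)] is

$$\mathcal J(\Theta)=\lambda\|F-y\|^2+F^T\hat AF+\langle\Theta,L\Theta\rangle.$$

Put $H=\lambda I+\hat A$ and $\|r\|_H^2=r^THr$. Let $z=\lambda H^{-1}y$, which is the result of label propagation [22] inside each domain. Completing the square gives

$$\mathcal J(\Theta)=\mathcal J_*+\|F(\Theta)-z\|_H^2+\langle\Theta,L\Theta\rangle,\qquad \mathcal J_*=\lambda\|y\|^2-\|z\|_H^2.\tag{1}$$

Gradient descent on $\mathcal J/2$, with $\Theta_t=(\theta_k(t))_k$, is

$$\Theta_{t+1}=P\Theta_t-\eta\nabla F(\Theta_t)^THr_t,\qquad P=I-\eta L,\qquad r_t=F(\Theta_t)-z.\tag{2}$$

At initialization, the $K$ copies of each parameter coordinate have law $\mathcal N(0,C_0)$, independently across coordinates. Three examples are:

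- *independent* initialization, $C_0=I$;
- *shared* initialization, $C_0=\mathbf 1\mathbf 1^T$;
- *aligned* initialization, $C_0=uu^T$ with $u_k=\sqrt{M_k}$.

We assume that, for some $v\ge1$,

$$1/v\le(P^tC_0P^t)_{kk}\le v\qquad\text{for all }k,t.\tag{3}$$

**Problem Definition 1 (Finite-Width Convergence).** *Find a width at which (2) converges to a global minimizer of $\mathcal J$, and determine the predictions $f(x;\theta_k(t))$ at a test input $x$ for all $t$.*

## 4 PROPOSED FRAMEWORK

In this section, we define the limiting dynamics, state the main theorem, and discuss its consequences.

### 4.1 A Kernel over Domains and Time

The *reference path* is $\bar\Theta_t=P^t\Theta_0$, with $P^\infty=\Pi$. Its outputs $\bar f_t(k,x)=f(x;\bar\theta_k(t))$ do not depend on the labels. They replace the initial outputs $f_0$ of [20].

For states $\omega=(k,t,x)$ and $\omega'=(l,s,x')$, put $\gamma(\omega,\omega')=(P^tC_0P^s)_{kl}$ and $\Sigma^0(\omega,\omega')=\langle x,x'\rangle$. For $\ell=1,\dots,D$, let $Z$ be a centered Gaussian process with covariance $\gamma\,\Sigma^{\ell-1}$, and define

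$$\Sigma^\ell(\omega,\omega')=\mathbb E\,\phi(Z_\omega)\phi(Z_{\omega'}),\qquad \dot\Sigma^\ell(\omega,\omega')=\mathbb E\,\phi'(Z_\omega)\phi'(Z_{\omega'}),$$

$$\mathcal T=\sum_{\ell=0}^D\Sigma^\ell\prod_{j=\ell+1}^D(\gamma\,\dot\Sigma^j).$$

Products of kernels are pointwise, so $\mathcal T$ is positive semidefinite. With $\omega_{i,t}=(k(i),t,x_i)$, the *kernel dynamics* are

$$\hat f_t(k,x)=\bar f_t(k,x)-\eta\sum_{s<t}\sum_{i=1}^n(P^{t-1-s})_{k,k(i)}\,\mathcal T\big((k,t,x),\omega_{i,s}\big)\,(H\hat r_s)_i,\tag{4}$$

where $(\hat r_s)_i=\hat f_s(k(i),x_i)-z_i$. Convergence is governed by the *pooled kernel*

$$[G_t]_{ij}=\Pi_{k(i)k(j)}\mathcal T(\omega_{i,t},\omega_{j,t}),\qquad \kappa=\min\Big\{1,\ \inf_{t\le\infty}\lambda_{\min}(G_t)\Big\}.$$

We also write $G_t(k,x)$ for the row vector with entries $\Pi_{k,k(j)}\mathcal T((k,t,x),\omega_{j,t})$.

### 4.2 Convergence Analysis

We first show that $v$ and $\kappa$ can be controlled independently of the domain similarities.

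**Lemma 2.** *Let $\eta\le1/2$. The three initializations above satisfy (3) with $v=K^2$. Moreover, suppose that (3) holds and $|\langle x_i,x_j\rangle|<1$ for all $i\ne j$. Then $\kappa\ge\kappa_0>0$, where $\kappa_0$ depends only on the inputs and on $\phi,D,K,v$.*

The main theorem holds for any positive semidefinite $L$. It therefore covers DGD with a symmetric mixing matrix $0\preceq P\preceq I$, by taking $L=(I-P)/\eta$ and $\hat A=0$. Set

$$(\beta,\tau)=\begin{cases}(1/2,\ \log(1/\nu))&\text{for smooth }\phi,\\(1/6,\ 1/\nu)&\text{for ReLU.}\end{cases}$$

**Theorem 3 (Finite-Width Convergence and Optimality).** *There are positive constants $c_0,C,C'$, depending only on $\phi,D,\lambda,v$, with the following property. Suppose that $0<\eta\le c_0/n$, $\eta L\preceq I$, $\kappa>0$ and $\delta\in(0,1)$. Define*

$$N=n+d_{in}+\frac1\eta+\log\frac1\delta+\frac1\kappa+\tau,\qquad \mu=\frac{c_0\kappa\nu}{n},\qquad T=2\left\lceil\frac{40\log(m/\nu)}{\eta\mu}\right\rceil.$$

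*If $m\ge N^{C'}$, then for any fixed unit vector $x$, the following hold with probability at least $1-\delta$.*

*(i) The iterates converge to a global minimizer $\Theta_\infty$, with $F(\Theta_\infty)=z$ and $L\Theta_\infty=0$. For $t\ge T$,*

$$\mathcal J(\Theta_t)-\mathcal J_*+\|\Theta_t-\Theta_\infty\|^2\le(1-\eta\mu)^{t-T}.$$

*(ii) For all $t\ge0$ and all $k$,*

$$\|\Theta_t-P^t\Theta_0\|\le(N\log m)^C,\qquad |f(x;\theta_k(t))-\hat f_t(k,x)|\le\frac{(N\log m)^C}{m^\beta}.$$

*(iii) The residuals $\hat r_s$ decay geometrically, and $\hat f_t(k,x)$ converges to*

$$\hat f_\infty(k,x)=\bar f_\infty(k,x)-\eta\sum_{s\ge0}\sum_{i=1}^n\Pi_{k,k(i)}\,\mathcal T\big((k,\infty,x),\omega_{i,s}\big)\,(H\hat r_s)_i.\tag{5}$$

*Without the assumption $\kappa>0$, part (ii) holds up to any prescribed time $S$, provided that $1/\kappa+\tau$ is replaced by $S$ in $N$.*

The logarithm in $\tau$ matters for TENON, whose similarities are $d_{kl}=\exp(-\sigma\,\mathrm{MMD}(k,l))$, with MMD the maximum mean discrepancy. Comparison with the complete graph gives $\nu\ge\min d_{kl}$, and for $K=2$ this is tight up to a factor of two. Hence, for smooth activations, the width is polynomial in $\sigma\max\mathrm{MMD}$. A bound polynomial in $1/\nu$ would be exponential in this quantity.

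The theorem covers dynamics in which the kernel is not constant. Under independent initialization, with $p$ parameters per network and $L\neq0$, part (ii) shows that $\|\Theta_\infty-\Theta_0\|$ is of order $\sqrt{p\operatorname{rank}L}$. For ReLU, the diagonal of $\mathcal T$ equals $(D+1)\big((P^{2t})_{kk}/2\big)^D$, so it shrinks by the factor $\Pi_{kk}^D$ during training.

### 4.3 Discussion

When the reference path is constant, the series (5) can be summed.

**Corollary 4 (Closed Form).** *In the setting of Theorem 3, suppose that $LC_0=0$. This holds for aligned initialization, and for shared initialization when all degrees are equal. Then*

$$\hat f_\infty(k,x)=f(x;\theta_k(0))+G_0(k,x)\,G_0^{-1}\big(\lambda(\lambda I+\hat A)^{-1}y-F(\Theta_0)\big).$$

Thus training propagates labels inside each domain and interpolates the results with the pooled kernel.

We next compare with [20, Theorem 4]. Put $J_0=\nabla F(\Theta_0)$ and $\mathbf K=J_0J_0^T$. On the training inputs, that theorem predicts

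$$F^\circ=F(\Theta_0)+\Gamma^{-1}(\lambda y-\Omega),$$

where $\Gamma=H+\mathbf K^{-1}J_0LJ_0^T\mathbf K^{-1}$ and $\Omega=\mathbf K^{-1}J_0L\Theta_0+HF(\Theta_0)$.

**Proposition 5 (The Earlier Formula).** *The formula of [20, Theorem 4] minimizes the linearized objective over the affine subspace $\Theta_0+\operatorname{range}J_0^T$. Suppose that the inputs are pairwise non-parallel, every domain has a neighbor, $y\neq0$, and $\eta$ is as in Theorem 3. Then there is $c>0$, independent of $m$, such that*

$$\liminf_{m\to\infty}\ \Pr\big(\|F^\circ-F(\Theta_\infty)\|\ge c\big)\ge1/2.$$

The algorithms of [20] evaluate that formula directly, so their reported accuracies are unaffected. Their interpretation changes, however. An unlabeled target domain is given zero labels in [20], so its block of $z$ vanishes. Under Theorem 3, every global minimizer therefore outputs zero on the target's training inputs. Any transfer of labels to those inputs comes from the subspace restriction.

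**Proposition 6 (Necessity).** *Take ReLU networks, $K=2$, $d_{12}=1$, and one sample per domain.*

*(a) Let $D=1$, $C_0=I$, $y=(1,1)$, and let $x_1,x_2\in\mathbb R^3$ be orthogonal. For every $t\le\infty$, the label-dependent part of $\hat f_\infty(1,\cdot)$ differs from $G_t(1,\cdot)G_t^{-1}z$.*

*(b) If $x_1=x_2$ and $y=(1,-1)$, then $\mathcal J$ has no global minimizer at any width.*

By (a), Corollary 4 does not extend to independent initialization by freezing the kernel at some time. By (b), invertibility of the within-domain kernels, which is all that the formula of [20] requires, cannot ensure optimality.

## 5 CONCLUSION

In this paper, we proved that gradient descent trains graph-coupled deep networks of finite width to a global minimizer, and we identified their predictions for all time. We have not optimized the exponents, and our constants depend on $K$ through $v$ in the three examples. Whether ReLU networks also admit a width polylogarithmic in the inverse gap remains open.

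## REFERENCES

[1] Z. Allen-Zhu, Y. Li, and Z. Song. 2019. A convergence theory for deep learning via over-parameterization. In *ICML*.

[2] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. 2019. On exact computation with an infinitely wide neural net. *NeurIPS* 32.

[3] Y. Avidan, Q. Li, and H. Sompolinsky. 2023. Connecting NTK and NNGP: A unified theoretical framework for wide neural network learning dynamics. arXiv:2309.04522.

[4] A. Badie-Modiri et al. 2024. Initialisation and network effects in decentralised federated learning. arXiv:2403.15855.

[5] S. Chaudhari, S. Pranav, E. Anand, and J. M. F. Moura. 2025. Peer-to-peer learning dynamics of wide neural networks. In *ICASSP*.

[6] A. Daniely, R. Frostig, and Y. Singer. 2016. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS* 29.

[7] Y. Deng, M. M. Kamani, and M. Mahdavi. 2022. Local SGD optimizes overparameterized neural networks in polynomial time. In *AISTATS*.

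[8] C. Gupta, S. Balakrishnan, and A. Ramdas. 2021. Path length bounds for gradient descent and flow. *JMLR* 22.

[9] B. Huang, X. Li, Z. Song, and X. Yang. 2021. FL-NTK: A neural tangent kernel-based framework for federated learning analysis. In *ICML*.

[10] A. Jacot, F. Gabriel, and C. Hongler. 2018. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS* 31.

[11] J. Lee et al. 2019. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS* 32.

[12] A. Lewkowycz and G. Gur-Ari. 2020. On the training dynamics of deep networks with $L_2$ regularization. *NeurIPS* 33.

[13] G. Li, M. Ding, Y. Tao, S. Fu, Y. Chen, and D. Wang. 2026. How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375.

[14] C. Liu, L. Zhu, and M. Belkin. 2020. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS* 33.

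[15] P. P. Mitra. 2018. Fast convergence for stochastic and distributed gradient descent in the interpolation limit. arXiv:1803.02922.

[16] S. Oymak and M. Soltanolkotabi. 2019. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In *ICML*.

[17] J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, and K. Ciosek. 2026. The neural tangent kernel for classification. arXiv:2605.17606.

[18] H. Taheri and C. Thrampoulidis. 2023. On generalization of decentralized learning with separable data. In *AISTATS*.

[19] Y. Tian et al. 2024. Vanishing variance problem in fully decentralized neural-network systems. arXiv:2404.04616.

[20] J. Wu, J. He, and H. Tong. 2024. Distributional network of networks for modeling data heterogeneity. In *KDD*.

[21] J. Zeng and W. Yin. 2018. On nonconvex decentralized gradient descent. *IEEE Transactions on Signal Processing* 66.

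[22] D. Zhou, O. Bousquet, T. Lal, J. Weston, and B. Schölkopf. 2003. Learning with local and global consistency. *NeurIPS* 16.

## A APPENDIX

Throughout, $C$ denotes a constant depending only on $\phi,D,\lambda,v$. We write $A\lesssim B$ or $A=\tilde O(B)$ when $|A|\le(N\log m)^CB$. The width exponent $C'$ is chosen last, so $m$ exceeds every fixed power of $N\log m$ that we need.

We have $\log(mT/\delta)\lesssim1$ for both types of activation, and $T\lesssim1$ for ReLU. "With high probability" means with failure probability at most $C\delta(mT)^{-10}$. This suffices for all the union bounds below.

### A.1 Proof of Lemma 2

*Proof.* Since $Lu=0$ and $1\le M_k\le K$, we have $\Pi_{kk}\ge u_k^2/\|u\|^2\ge K^{-2}$. For independent initialization, the variance is $(P^{2t})_{kk}\in[\Pi_{kk},1]$. For aligned initialization, it is $M_k$. For shared initialization, it is $(P^t\mathbf 1)_k^2$. This lies in $[1/K,K]$, because $P$ has nonnegative entries, $Pu=u$, and $u/\sqrt K\le\mathbf 1\le u$.

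We use Schur's inequality for positive semidefinite matrices:

$$\lambda_{\min}(A\circ B)\ge\min_iA_{ii}\cdot\lambda_{\min}(B).$$

Run the kernel recursion on the training inputs with any positive semidefinite $n\times n$ matrix $\gamma$ whose diagonal lies in $[1/v,v]$. Suppose that the Gaussian vector at layer $\ell$ has standard deviations $\sigma_i>0$ and correlations $|\rho_{ij}|<1$ for $i\ne j$. This holds for $\ell=1$. Let $e_q(i)$ be the normalized Hermite coefficients of $\phi(\sigma_i\,\cdot)$. Then

$$\Sigma^\ell_{ij}=\sum_{q\ge0}e_q(i)e_q(j)\rho_{ij}^q.$$

Every matrix $[\rho_{ij}^q]$ is positive semidefinite, and it is at least $I/2$ for large $q$. Since $\phi$ is not a polynomial, each $i$ has infinitely many nonzero coefficients. Hence $\Sigma^\ell\succ0$. By Schur's inequality $\gamma\circ\Sigma^\ell\succ0$, so the hypothesis holds at the next layer.

The matrix $\Sigma^D$ is continuous in $\gamma$, which ranges over a compact set. Its least eigenvalue therefore has a positive lower bound. The same bound holds for $[\mathcal T(\omega_{i,t},\omega_{j,t})]\succeq\Sigma^D$. Schur's inequality and $\Pi_{kk}\ge K^{-2}$ finish the proof. □

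### A.2 Estimates for Random Networks

Let $\|w\|_{op}$ be the largest operator norm of a layer of the parameter vector $w$, so that $\|w\|_{op}\le\|w\|$. Define

$$q^D=a,\qquad b^\ell=\phi'(h^\ell)\odot q^\ell,\qquad q^\ell=(W^{\ell+1})^Tb^{\ell+1}/\sqrt m.$$

Then

$$\nabla_af=\alpha^D/\sqrt m,\qquad \nabla_{W^\ell}f=b^\ell(\alpha^{\ell-1})^T/m.\tag{6}$$

If $\theta$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, then $\|\theta\|_{op}\le C\sigma\sqrt m$ with high probability. Whenever $\|\theta\|_{op}=O(\sqrt m)$, the vectors $\alpha^\ell,b^\ell,q^\ell$ have norm $O(\sqrt m)$, and $\|\nabla f\|=O(1)$. We also use the following fact, valid on this event for $\sigma^2\le v$:

(G) Each $q^\ell$ is the image of the Gaussian vector $a$ under a matrix of norm $O(1)$ that depends only on the hidden weights.

**Lemma 7.** *For fixed states $\omega=(k,t,x)$ and $\omega'=(l,s,x')$, with high probability,*

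$$\big|\langle\nabla f(x;\bar\theta_k(t)),\nabla f(x';\bar\theta_l(s))\rangle-\mathcal T(\omega,\omega')\big|\lesssim m^{-\beta}.$$

*Proof.* Primes on vectors and matrices refer to the second network. Corresponding weights form i.i.d. Gaussian pairs with covariance $\gamma=\gamma(\omega,\omega')$.

*Forward pass.* Let $\chi$ be Lipschitz. Then $\mathbb E\chi(Z)\chi(Z')$ is a Lipschitz function of the covariance matrix, as long as the variances stay in a compact subset of $(0,\infty)$. Indeed, it is Lipschitz in the standard deviations $\sigma,\sigma'$ by Cauchy–Schwarz, and its derivative in the correlation $\rho$ is $\sigma\sigma'\mathbb E\chi'(Z)\chi'(Z')$. When $\chi$ is the derivative of ReLU, the expectation is $(\pi-\arccos\rho)/(2\pi)$, which is $\frac12$-Hölder.

By (3), the diagonals of the $\Sigma^\ell$ lie between positive constants. Given the lower layers, the pairs $(h_j^\ell,h_j'^\ell)$ are i.i.d. Gaussian. Bernstein's inequality and induction on $\ell$ show that the Gram matrix of $(\alpha^\ell,\alpha'^\ell)/\sqrt m$ is within $\tilde O(m^{-1/2})$ of the corresponding matrix of $\Sigma^\ell$. They also give

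$$m^{-1}\langle\phi'(h^\ell),\phi'(h'^\ell)\rangle=\dot\Sigma^\ell+\tilde O(m^{-\beta}).$$

*Backward pass.* Conditioning on the hidden weights gives $\langle b^D,b'^D\rangle/m=\gamma\dot\Sigma^D+\tilde O(m^{-\beta})$.

For $\ell<D$, write $(W,W')$ for layer $\ell+1$, and let $\Xi$ be the orthogonal projection onto $\operatorname{span}(\alpha^\ell,\alpha'^\ell)$. Take an independent copy $(W_\circ,W_\circ')$ of $(W,W')$, and put

$$\tilde W=W(I-\Xi)+W_\circ\Xi,\qquad \tilde W'=W'(I-\Xi)+W'_\circ\Xi.$$

Let $\mathcal F$ be generated by all the other layers and by $(W\Xi,W'\Xi)$. All preactivations, as well as $b^{\ell+1}$ and $b'^{\ell+1}$, are $\mathcal F$-measurable. The pair $(\tilde W,\tilde W')$ is independent of $\mathcal F$ and has the law of $(W,W')$.

Put $\tilde q=\tilde W^Tb^{\ell+1}/\sqrt m$, and define $\tilde q'$ likewise. Then

$$q^\ell-\tilde q=\Xi q^\ell-\Xi W_\circ^Tb^{\ell+1}/\sqrt m.$$

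Each term is a projection, of rank at most two, of a conditionally Gaussian vector with bounded covariance. For the first term this follows from (G). Thus $\|q^\ell-\tilde q\|\lesssim1$, and likewise for the second network.

Given $\mathcal F$, the pairs $(\tilde q_j,\tilde q_j')$ are i.i.d. Gaussian, with bounded variances and covariance $\gamma\langle b^{\ell+1},b'^{\ell+1}\rangle/m$. Bernstein's inequality yields

$$\frac{\langle b^\ell,b'^\ell\rangle}{m}=\gamma\dot\Sigma^\ell\,\frac{\langle b^{\ell+1},b'^{\ell+1}\rangle}{m}+\tilde O(m^{-\beta}).$$

Substituting into (6) proves the lemma. □

**Lemma 8.** *Let $\theta$ have i.i.d. centered Gaussian entries of variance at most $v$, and at least $1/v$ in the ReLU case. Fix a unit vector $x$. With high probability, $|f(x;\theta)|\lesssim1$ and, simultaneously for all $w$ with $\|w\|_{op}\le C\sqrt m$,*

$$\|\nabla f(x;\theta+w)-\nabla f(x;\theta)\|\lesssim\begin{cases}\|w\|_{op}\,m^{-1/2}&\text{for smooth }\phi,\\(1+\|w\|_{op})\,m^{-1/6}&\text{for ReLU.}\end{cases}$$

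*Proof.* Conditioning on the hidden weights and using (G) gives $|f|\lesssim1$ and $\|q^\ell\|_\infty\lesssim1$. Let $\Delta$ denote the change from $\theta$ to $\theta+w$. Forward induction gives $\|\Delta h^\ell\|+\|\Delta\alpha^\ell\|\le C\|w\|_{op}$. In the backward direction, with $\Delta b^{D+1}=0$,

$$\|\Delta b^\ell\|\le\|q^\ell\|_\infty\|\Delta\phi'(h^\ell)\|+C\|w\|_{op}+C\|\Delta b^{\ell+1}\|.$$

For smooth $\phi$, we have $\|\Delta\phi'(h^\ell)\|\le C\|w\|_{op}$.

For ReLU, the coordinates of $h^\ell$ are conditionally i.i.d. Gaussian. Their variance is bounded below, by the forward pass of Lemma 7. So only $\tilde O(m^{2/3})$ of them have absolute value at most $m^{-1/3}$. At most $C\|w\|_{op}^2m^{2/3}$ coordinates change by more than $m^{-1/3}$. All other coordinates keep their signs, so $\|\Delta\phi'(h^\ell)\|\lesssim(1+\|w\|_{op})m^{1/3}$.

By (6), the gradient changes by at most $Cm^{-1/2}\sum_\ell(\|\Delta b^\ell\|+\|\Delta\alpha^\ell\|)$. □

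We will integrate $\nabla f$ along segments. This is valid for ReLU too. Along a segment each preactivation is piecewise polynomial, so the chain rule with $\phi'(0)=0$ holds outside a finite set.

Choose a feature map $\psi$ into a Hilbert space $\mathcal H$ such that $\mathcal T(\omega,\omega')=\langle\psi(\omega),\psi(\omega')\rangle$. Then $\|\psi\|\le C$.

**Lemma 9.** *We have $\|\psi(k,t,x)-\psi(k,s,x)\|\lesssim\|P^t-P^s\|$ for smooth $\phi$. For ReLU, the same holds with $\|P^t-P^s\|^{1/2}$ on the right.*

*Proof.* For a kernel $\mathcal K$, let $d_{\mathcal K}$ be the distance between the features of these two states. Direct sums and tensor products of features show that, for bounded kernels, $d_{\mathcal K_1+\mathcal K_2}$ and $d_{\mathcal K_1\mathcal K_2}$ are at most $C(d_{\mathcal K_1}+d_{\mathcal K_2})$.

Here $d_{\Sigma^0}=0$. Also $d_\gamma\le\sqrt{Kv}\,\|P^t-P^s\|$, since $\|C_0\|\le Kv$. At layer $\ell$, the distance $d_{\Sigma^\ell}$ is at most $C\|Z-Z'\|_{L^2}=Cd_{\gamma\Sigma^{\ell-1}}$. For smooth $\phi$, so is $d_{\dot\Sigma^\ell}$. For ReLU, $d_{\dot\Sigma^\ell}^2=(\arccos\rho)/\pi\le C\|Z-Z'\|_{L^2}$. Induction on $\ell$ completes the proof. □

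### A.3 Two Deterministic Lemmas

All Jacobians below satisfy $\|J\|^2\le C_1n$ for a fixed constant $C_1$. We take $c_0\le1/2$ small enough that $\eta\|H\|C_1n\le1/4$. Then

$$0\preceq\eta(L+J^THJ)\preceq\tfrac54I.\tag{7}$$

**Lemma 10.** *Suppose that $J\Pi J^T\succeq\frac\kappa2I$. For any $U$ and $r$, put $\Phi=\frac12\|r\|_H^2+\frac12\langle U,LU\rangle$ and $g=LU+J^THr$. If $c_0$ is small enough, then*

$$\|Hr\|\le\sqrt{2/\kappa}\,\|g\|,\qquad 4\mu\Phi\le\|g\|^2\le\frac{5\Phi}{2\eta}.\tag{8}$$

*Let $\Phi^+$ be the value at $U^+=U-\eta g$ and $r^+=r-\eta\tilde Jg+e$, where $\|\tilde J\|^2\le C_1n$ and $\|\tilde J-J\|\le\sqrt\kappa/12$. If $e=0$, then $\Phi^+\le\Phi-\frac\eta4\|g\|^2$. In general,*

$$\Phi^+\le\Phi-\tfrac\eta8\|g\|^2+\tilde O(\|e\|^2).\tag{9}$$

*Proof.* The first bound follows from $\Pi g=\Pi J^THr$. It implies $\|LU\|\le C\sqrt{n/\kappa}\,\|g\|$. Hence

$$2\Phi\le\frac{\|Hr\|^2}{\lambda}+\frac{\|LU\|^2}{\nu}\le\frac{Cn}{\kappa\nu}\|g\|^2.$$

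Also $\|g\|^2\le2\Phi\,\|L+J^THJ\|$, so (7) completes the proof of (8).

For $e=0$, expanding the squares gives

$$\begin{aligned}\Phi^+&=\Phi-\eta\|g\|^2-\eta\langle Hr,(\tilde J-J)g\rangle+\tfrac{\eta^2}2\langle g,(L+\tilde J^TH\tilde J)g\rangle\\&\le\Phi-\eta\big(1-\tfrac18-\tfrac58\big)\|g\|^2.\end{aligned}$$

A nonzero $e$ adds $\langle H(r-\eta\tilde Jg),e\rangle+\frac12\|e\|_H^2=\tilde O(\|g\|\|e\|+\|e\|^2)$. Young's inequality gives (9). □

**Lemma 11.** *Let $\Phi_j,a_j,b\ge0$. Suppose that $\sum_{j<S}\Phi_j\le b^2$, and that $\Phi_{j+1}\le\Phi_j-a_j^2+b^2/(j+1)^2$ for $0\le j<S$. Then $\sum_{j<S}a_j\le b(2+\log S)$.*

*Proof.* Multiply the recursion by $j+1$ and sum. This gives $\sum_{j<S}(j+1)a_j^2\le b^2(2+\log S)$. Now apply Cauchy–Schwarz, using $\sum_{j<S}(j+1)^{-1}\le1+\log S$. □

### A.4 Proof of Theorem 3

*Proof.* Put $U_t=\Theta_t-\bar\Theta_t$, $J_t=\nabla F(\Theta_t)$ and $\bar J_t=\nabla F(\bar\Theta_t)$. Then $U_0=0$ and

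$$U_{t+1}=U_t-\eta g_t,\qquad g_t=LU_t+J_t^THr_t.\tag{10}$$

Let $R\ge1$ be a power of $N\log m$, to be fixed in Step 2. Until then, implied constants do not depend on $R$.

**Step 1: Estimates along the reference path.** Apply Lemmas 7 and 8 to all domains, all times in $\{0,\dots,T,\infty\}$, and the training and test inputs. At these times $\|F(\bar\Theta_t)\|\lesssim1$, and for $\|U\|\le3R$,

$$\|\nabla F(\bar\Theta_t+U)-\bar J_t\|\le\varepsilon,\qquad \|F(\bar\Theta_t+U)-F(\bar\Theta_t)-\bar J_tU\|\le3\varepsilon R,\tag{11}$$

where $\varepsilon\lesssim Rm^{-\beta}$. The same bounds hold at the test input. By the choice of width, $\varepsilon R^2\le1$ and $\varepsilon\le\sqrt\kappa/24$. By Lemma 7, every Jacobian $J$ in these balls also satisfies $J\Pi J^T\succeq\frac\kappa2I$.

Since $0\preceq P\preceq I$, we have $\|P^{t+1}-P^t\|\le1/(t+1)$, whatever the spectral gap. For smooth $\phi$, we claim that for $t<T$ and $\|U\|\le R$,

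$$\|\bar J_{t+1}-\bar J_t\|+\|F(\bar\Theta_{t+1})-F(\bar\Theta_t)\|\lesssim\frac1{t+1},\tag{12}$$

$$\|F(\bar\Theta_{t+1}+U)-F(\bar\Theta_t+U)\|\lesssim\frac R{t+1}.\tag{13}$$

Fix a sample and its domain $k$. The increment $\zeta=\bar\theta_k(t+1)-\bar\theta_k(t)$ has i.i.d. Gaussian entries with standard deviation at most $\min\{2\sqrt v,\sqrt{Kv}/(t+1)\}$. So with high probability, $\|\zeta\|_{op}$ is both $O(\sqrt m)$ and $\tilde O(\sqrt m/(t+1))$. Lemma 8 gives the Jacobian bound in (12).

The increment of the output is

$$m^{-1/2}\big[(a_{t+1}-a_t)^T\alpha^D_{t+1}+a_t^T(\alpha^D_{t+1}-\alpha^D_t)\big].$$

Given the hidden weights, this is a centered Gaussian with standard deviation $\tilde O(1/(t+1))$. This proves (12).

For (13), the difference between the increments with and without $U$ is

$$\int_0^1\big\langle\nabla f(\bar\theta_k(t)+\xi\zeta+U_k)-\nabla f(\bar\theta_k(t)+\xi\zeta),\ \zeta\big\rangle\,d\xi.$$

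Apply Lemma 8 also at the Gaussian points with $\xi\in\{0,1/m,\dots,1\}$. Every point of the segment is within $\|\cdot\|_{op}$-distance $1$ of such a point. The gradient difference therefore has norm $\tilde O(R/\sqrt m)$, uniformly in $\xi$ and $U$. By (6), each of its layers has rank at most two. Duality between the nuclear and operator norms bounds the integrand by $\tilde O(R/\sqrt m)\|\zeta\|_{op}$. This proves (13).

**Step 2: The iterates follow the reference path until time $T$.** Suppose that $\|U_t\|\le R$ for all $t\le S$, where $S\le T$. We show that

$$\max_{t\le S}\|U_t\|\lesssim1,\qquad B:=\sum_{t<S}\|r_t\|\lesssim R.\tag{14}$$

*The case $T\lesssim1$, which includes ReLU.* By (10) and (11),

$$U_{t+1}=\big(I-\eta(L+\bar J_t^TH\bar J_t)\big)U_t+\tilde O(1+\varepsilon R).$$

By (7), the matrix has norm at most one. Thus $\|U_t\|\lesssim T\lesssim1$, and (14) follows.

*The smooth case.* Let $\Phi_t=\frac12\|r_t\|_H^2+\frac12\langle U_t,LU_t\rangle$. We have $r_{t+1}=r_t-\eta\tilde J_tg_t+e_t$. Here $\tilde J_t$ is the average of $\nabla F$ between $\bar\Theta_t+U_t$ and $\bar\Theta_t+U_{t+1}$, and $e_t$ is the increment in (13) at $U=U_{t+1}$. So (9) gives, for $t<S$,

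$$\Phi_{t+1}\le\Phi_t-\tfrac\eta8\|g_t\|^2+\tilde O\big(R^2/(t+1)^2\big).\tag{15}$$

We compare $U_t$ with

$$U_t^*=\Pi\bar J_t^T(\bar J_t\Pi\bar J_t^T)^{-1}\big(z-F(\bar\Theta_t)\big).$$

This vector satisfies $LU_t^*=0$, $F(\bar\Theta_t)+\bar J_tU_t^*=z$ and $\|U_t^*\|\lesssim1$. By (12), its increments $s_t=\|U^*_{t+1}-U_t^*\|$ satisfy $\sum_{t<T}s_t\lesssim1+\log T\lesssim1$.

By (11), $J_t(U_t-U_t^*)=r_t+\tilde O(\varepsilon R)$. Hence

$$\langle g_t,U_t-U_t^*\rangle\ge2\Phi_t-\tilde O(\varepsilon R\|r_t\|).$$

Put $p_t=\|U_t-U_t^*\|$. Using $\eta\|g_t\|^2\le\frac52\Phi_t$ from (8), we obtain

$$p_{t+1}^2\le\|U_{t+1}-U_t^*\|^2+2p_{t+1}s_t\le p_t^2-\eta\Phi_t+\tilde O(\varepsilon R\|r_t\|)+2p_{t+1}s_t.$$

Sum this inequality, and absorb $2(\max_tp_t)\sum_ts_t$ by Young's inequality. The result is

$$\max_{t\le S}p_t^2+\sum_{t<S}\Phi_t\lesssim1+\varepsilon RB.\tag{16}$$

By (15) and (16), Lemma 11 applies with $a_t=\sqrt{\eta/8}\,\|g_t\|$ and $b^2\lesssim R^2+\varepsilon RB$. Since $\|r_t\|\lesssim\|g_t\|$, it gives $B^2\lesssim R^2+\varepsilon RB$. Hence $B\lesssim R$. Then (16) and $\varepsilon R^2\le1$ give (14).

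In both cases, if $S<T$, then (10), (11) and (14) imply $\|U_{S+1}\|\lesssim1$, with a bound independent of $R$ and $S$. Fix $R$ larger than this bound. By induction on $S$,

$$\max_{t\le T}\|U_t\|\le R\lesssim1,\qquad \sum_{t<T}\|r_t\|\lesssim1.\tag{17}$$

**Step 3: Convergence of the networks.** Let $T_0=T/2$, so that $e^{-\eta\nu T_0}\le e^{-\eta\mu T_0}\le(\nu/m)^{40}$. We have $\|\Theta_0\|\le m^2$ and $1/(\eta\mu)\le m/\nu$. Thus, for $t\ge T_0$,

$$\|\bar\Theta_t-\bar\Theta_\infty\|\le m^2e^{-\eta\nu t}\le1.\tag{18}$$

So $\Theta_t$ is within distance $R+1$ of $\bar\Theta_\infty$ for $T_0\le t\le T$.

Since $L\bar\Theta_\infty=0$, we may apply Lemma 10 with $U=\Theta_t-\bar\Theta_\infty$ and $e=0$. Its function $\Phi$ is then $E_t=(\mathcal J(\Theta_t)-\mathcal J_*)/2$. While the iterates remain within distance $R+2$ of $\bar\Theta_\infty$, it gives

$$E_{t+1}\le(1-\eta\mu)E_t,\qquad \|\Theta_{t+1}-\Theta_t\|\le\sqrt{3E_t}.$$

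The second bound requires only $\Theta_t$ to lie in this ball.

Since $E_{T_0}\lesssim1$, we get $E_T\le m(\nu/m)^{40}$. The steps after time $T$ then have total length at most $2\sqrt{3E_T}/(\eta\mu)\le1/m$. By induction, the iterates never leave the ball. They converge, and

$$\|\Theta_t-\Theta_\infty\|\le m^{-1}(1-\eta\mu)^{(t-T)/2}\qquad(t\ge T).$$

By (1), this proves (i). With (17) and (18), it also proves the first bound in (ii).

**Step 4: Convergence of the kernel dynamics.** Define $\Psi_t:\mathcal H^K\to\mathbb R^n$ by $(\Psi_tV)_i=\langle\psi(\omega_{i,t}),V_{k(i)}\rangle$, so that $\Psi_t\Pi\Psi_t^T=G_t$. The recursion (4) is equivalent to

$$V_0=0,\qquad V_{t+1}=PV_t-\eta\Psi_t^TH\hat r_t,\qquad \hat f_t(k,x)=\bar f_t(k,x)+\langle\psi(k,t,x),V_{t,k}\rangle.$$

Put $Q_t=L+\Psi_t^TH\Psi_t$. Then

$$V_{t+1}=(I-\eta Q_t)V_t-\eta\Psi_t^TH(F(\bar\Theta_t)-z).$$

By (7), (11) and (18), this gives $\|V_t\|\lesssim t$ for all $t$.

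Let $V^*=\Pi\Psi_\infty^TG_\infty^{-1}(z-F(\bar\Theta_\infty))$. For $t\ge T_0$, Lemma 9 and (18) give

$$V_{t+1}-V^*=(I-\eta Q_\infty)(V_t-V^*)+e_t',\qquad \|e'_t\|\lesssim m^2t\,e^{-\eta\nu t/2}.$$

In particular,

$$\sum_{t\ge T_0}\|e'_t\|\lesssim m^2(\eta\nu)^{-2}e^{-\eta\nu T_0/4}\le1/m.$$

Apply (8) with $J=\Psi_\infty$ and $r=\Psi_\infty U$. It shows that the nonzero spectrum of $Q_\infty$ is at least $2\mu$. Together with (7), this puts $(I-\eta Q_\infty)^j$ within $(1-\eta\mu)^j$ of the projection onto $\ker Q_\infty$. Therefore $V_t$ converges geometrically to some $V_\infty\in V^*+\ker Q_\infty$. That is,

$$LV_\infty=0,\qquad \Psi_\infty V_\infty=z-F(\bar\Theta_\infty).\tag{19}$$

It follows that $\hat r_t\to0$ geometrically. Also $V_\infty=\Pi V_\infty=-\eta\sum_s\Pi\Psi_s^TH\hat r_s$, which proves (iii).

For $t\ge T$, the same estimates give

$$\|V_t-V_T\|\le2(1-\eta\mu)^{T_0}\|V_{T_0}-V^*\|+2\sum_{s\ge T_0}\|e_s'\|\lesssim1/m.$$

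By Lemma 9 and (18), $\hat f_t(k,x)$ changes by $\tilde O(1/m)$ after time $T$. By Step 3, so does $f(x;\theta_k(t))$. It remains to compare them for $t\le T$.

**Step 5: Comparison of the predictions.** Unrolling (10) gives $U_t=-\eta\sum_{s<t}P^{t-1-s}J_s^THr_s$. Define its analogue

$$\tilde V_t=-\eta\sum_{s<t}P^{t-1-s}\Psi_s^THr_s.$$

Linearize the network by (11), replace $J_s$ by $\bar J_s$, and replace inner products of gradients by $\mathcal T$ using Lemma 7. The two replacements cost $\tilde O(m^{-\beta})\sum_{s<t}\|r_s\|$. By (17), at the training and test inputs,

$$f(x;\theta_k(t))=\bar f_t(k,x)+\langle\psi(k,t,x),\tilde V_{t,k}\rangle+\tilde O(m^{-\beta}).\tag{20}$$

Put $\Delta_t=\tilde V_t-V_t$. Then $r_t-\hat r_t=\Psi_t\Delta_t+\xi_t$ with $\|\xi_t\|\lesssim m^{-\beta}$, and

$$\Delta_0=0,\qquad \Delta_{t+1}=(I-\eta Q_t)\Delta_t-\eta\Psi_t^TH\xi_t.$$

By (20), it suffices to show that $\|\Delta_t\|\lesssim m^{-\beta}$. If $T\lesssim1$, this follows at once from (7).

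For smooth $\phi$, fix $t\le T$ and a unit vector $Y_t\in\mathcal H^K$. Define $Y_s=(I-\eta Q_s)Y_{s+1}$ for $s<t$. Telescoping gives

$$\langle Y_t,\Delta_t\rangle=-\eta\sum_{s<t}\langle\Psi_sY_{s+1},H\xi_s\rangle.\tag{21}$$

Put $g_s'=Q_sY_{s+1}$ and $\Phi_s'=\frac12\langle Y_{s+1},Q_sY_{s+1}\rangle$. By (7), $\|Y_s\|^2\le\|Y_{s+1}\|^2-\eta\Phi_s'$. Thus $\|Y_s\|\le1$ and $\sum_s\Phi'_s\le1/\eta$.

Apply Lemma 10 with $U=Y_{s+1}$, $r=\Psi_sY_{s+1}$, $J=\tilde J=\Psi_s$ and $e=(\Psi_{s-1}-\Psi_s)Y_s$. By Lemma 9, for $1\le s<t$,

$$\Phi'_{s-1}\le\Phi_s'-\tfrac\eta8\|g_s'\|^2+\tilde O(1/s^2).$$

Split $\{1,\dots,t-1\}$ into dyadic blocks, and read each block in decreasing order. An index $s$ in position $j=0,1,\dots$ of its block satisfies $s\ge j+1$. So Lemma 11 bounds the sum of $\|g_s'\|$ over each block by $\tilde O(1)$.

There are $O(\log T)$ blocks, and $\|\Psi_sY_{s+1}\|\lesssim\|g_s'\|$ by (8). The term $s=0$ is also $\tilde O(1)$. Hence $\sum_{s<t}\|\Psi_sY_{s+1}\|\lesssim1$. Since $Y_t$ was an arbitrary unit vector, (21) gives $\|\Delta_t\|\lesssim m^{-\beta}$. This proves (ii).

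Finally, the arguments for $T\lesssim1$ in Steps 2 and 5 use neither $\kappa$ nor $\nu$. Running them up to the prescribed time proves the last assertion of the theorem. □

### A.5 Proof of Corollary 4

*Proof.* If $LC_0=0$, then $\bar\Theta_t=\Theta_0$ almost surely, and $\Psi_t=\Psi_0$ for all $t$. By Step 4, $V_\infty$ lies in the range of $\Pi\Psi_0^T$. Then (19) forces $V_\infty=\Pi\Psi_0^TG_0^{-1}(z-F(\Theta_0))$, which gives the formula. □

### A.6 Proof of Proposition 5

*Proof.* At $\Theta=\Theta_0+J_0^Tw$, the linearized outputs are $F(\Theta_0)+\mathbf Kw$. The objective is convex in $w$, and its stationarity condition is $\Gamma\mathbf Kw=\lambda y-\Omega$. This is the formula of [20].

By Lemma 7, $J_0LJ_0^T$ converges in probability to $[L_{k(i)k(j)}\mathcal T(\omega_{i,0},\omega_{j,0})]$. Every domain has a neighbor, so $L_{kk}>0$ for all $k$. The proof of Lemma 2 and Schur's inequality show that this limit is positive definite, and so is the limit of $\mathbf K$. Therefore $\Gamma\to\Gamma_\infty\succ H$.

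By Theorem 3, with probability tending to one,

$$F^\circ-F(\Theta_\infty)=\lambda(\Gamma^{-1}-H^{-1})y+\big(F(\Theta_0)-\Gamma^{-1}\Omega\big).$$

The first term converges to a nonzero vector. Negating all output weights preserves the law of $\Theta_0$, fixes $\Gamma$, and negates the second term. For at least one of the two signs, the norm of the sum is at least the norm of the first term. This proves the claim. □

### A.7 Proof of Proposition 6

*Proof.* Here $\hat A=0$, $z=y$, $\Pi=\frac12\mathbf 1\mathbf 1^T$ and $L=I-\Pi$.

(a) For weights with standard deviations $\sigma,\sigma'$ and correlation $\rho$, the standard Gaussian integrals for ReLU give $\mathcal T=\sigma\sigma'\chi(\rho\langle x,x'\rangle)$, where

$$\chi(\xi)=\frac{\sqrt{1-\xi^2}+2\xi(\pi-\arccos\xi)}{2\pi}.$$

The correlation between times $\infty$ and $s$ is $\rho_s=(1+(1-\eta)^{2s})^{-1/2}<1$. Take unit vectors $x$ with $\langle x,x_1\rangle=\xi$ and $\langle x,x_2\rangle=0$.

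By (5), the label-dependent part of $\hat f_\infty(1,x)$ is a constant plus $\sum_sw_s\chi(\rho_s\xi)$, where $\sum_s|w_s|<\infty$. On the other hand, $z$ is an eigenvector of $G_t$ by symmetry. So $G_t(1,x)G_t^{-1}z$ is a constant plus $A\chi(\xi)$, with $A\neq0$.

The function $\chi$ is bounded and analytic on the unit disc, and it is not a polynomial. If the two predictors agreed, their Taylor coefficients would give $\sum_sw_s\rho_s^j=A$ for infinitely many $j$. The left side tends to zero by dominated convergence, which is a contradiction.

(b) The objective is

$$\mathcal J=\lambda(f(x_1;\theta_1)-1)^2+\lambda(f(x_1;\theta_2)+1)^2+\tfrac12\|\theta_1-\theta_2\|^2,$$

which is strictly positive everywhere. Choose $\theta$ with $f(x_1;\theta)=1$. Give both domains its hidden weights, with $W^1$ multiplied by $s>0$, and use the output weights $a/s$ and $-a/s$. By homogeneity, $\mathcal J=2\|a\|^2/s^2$, which tends to zero as $s\to\infty$. The infimum is therefore zero and is not attained. □
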